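# Universal solutions that no chase can find

Claude

*Autonomous unpublished manuscript*

## Abstract

Data exchange asks for a universal solution, that is, a finite solution that maps homomorphically into every other finite solution. Such solutions are computed by the chase, whose termination has been studied at length. The strongest of the usual variants, the core chase, halts exactly when some finite solution also maps into all *infinite* models. In this paper we determine how much is missed when only finite instances count.

We construct a finite set of tgds under which every instance has a universal solution, and yet any algorithm that never returns a wrong result fails on all sufficiently large source instances. Deciding whether a set of tgds has universal solutions on all instances is $\mathsf{\Pi^0_3}$-complete, and deciding whether some algorithm computes them on all instances is $\mathsf{\Sigma^0_3}$-complete. On a given instance, existence is $\mathsf{\Sigma^0_2}$-complete, already for one key and a fixed set of inclusion dependencies. Finally, we characterize what tgds with auxiliary relations can express when universal solutions always exist. They define exactly the homomorphism-preserving transformations whose solutions are recursively enumerable.

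**Keywords:** Chase, Data Exchange, Universal Solutions, Finite Models, Undecidability

## 1 Introduction

The chase began as a test for the implication of dependencies [17, 2]. Fagin, Kolaitis, Miller and Popa [9] later made it the main algorithm of data exchange. There one is given an instance $I$ and a set $\Sigma$ of constraints, typically tuple generating dependencies (tgds)
$$\forall\bar x\,\forall\bar y\,\big(\alpha(\bar x,\bar y)\rightarrow\exists\bar z\,\beta(\bar x,\bar z)\big)$$
and equality generating dependencies (egds). A *solution* is a finite instance that satisfies $\Sigma$ and receives a homomorphism from $I$. The task is to materialize a *universal* solution, one that has a homomorphism into every solution. A chase that terminates successfully produces one.

As an example, let $E(x,y)$ say that $y$ is a superior of $x$, and let $\Sigma_0$ consist of
$$E(x,y)\rightarrow\exists z\,E(y,z),\qquad E(x,y),E(y,z)\rightarrow E(x,z).$$
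On $I=\{E(\mathit{ann},\mathit{bob})\}$ the chase builds an endless ladder of superiors. In a finite company, however, somebody above Bob is his or her own superior. Hence
$$\{E(\mathit{ann},\mathit{bob}),\ E(\mathit{ann},z),\ E(\mathit{bob},z),\ E(z,z)\}$$
is a universal solution, and the chase does not find it.

Deutsch, Nash and Remmel [7] identified the reason. Their core chase terminates exactly when there is a *universal model*, a solution that maps into the infinite models as well. They called universal solutions *weak* universal models. Work on termination has concentrated on the stronger notion. Grahne and Onet [12, 13] arranged the chase variants in a hierarchy with the core chase at the top, and stressed that the important question is termination on *all* instances. For the undecidability of that question see also [10, 4, 16].

The example is easy to repair. The tgd $E(x,y)\rightarrow\exists z\,E(y,z),E(z,z)$ holds in all finite models of $\Sigma_0$, and once it is added the core chase always terminates. Adding finitely valid dependencies is an established technique [6, 1]. This suggests the following question.

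- If every instance has a universal solution under $\Sigma$, does some improved chase, or at least some algorithm, compute one?

The answer is no, even if the algorithm is designed for one particular $\Sigma$.

- There is a finite set of tgds under which all instances have universal solutions, while every algorithm that returns only correct results diverges on all sufficiently large source instances (Theorem 4).

Existence of universal solutions is therefore a different problem from termination. It was known to be undecidable on a given instance [15, 7]. To our knowledge, neither its exact degree nor its version for all instances has been settled.

- On a given instance, existence is $\mathsf{\Sigma^0_2}$-complete. This holds for a fixed set of tgds, and also for a fixed relation with one key and inclusion dependencies (Theorem 2).
- For tgds, existence on all instances is $\mathsf{\Pi^0_3}$-complete. Whether some algorithm computes a universal solution for every instance is $\mathsf{\Sigma^0_3}$-complete (Theorem 5).

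We then ask what these sets of tgds can express. Rudolph and Thomazo [20] showed that, over unrestricted models, tgds define the recursively enumerable (r.e.) homomorphism-closed queries. Bourgaux et al. [3] showed that tgds with a terminating chase define the decidable ones. We treat whole transformations from source instances to target instances.

- A transformation is defined by tgds that have universal solutions on all instances, with auxiliary relations allowed, if and only if it preserves homomorphisms and its solutions are r.e. (Theorem 6).

In the table below the first row is known and the second is new.

| | Given instance | All instances | Homomorphism-closed queries defined |
|---|---|---|---|
| Core chase terminates | $\mathsf{\Sigma^0_1}$-complete | $\mathsf{\Pi^0_2}$-complete | decidable |
| Universal solution exists | $\mathsf{\Sigma^0_2}$-complete | $\mathsf{\Pi^0_3}$-complete | co-r.e. |

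The results for all instances rest on two ingredients. The first is McKenzie's translation of first-order sentences into identities [18], which lets us use negation and order when designing tgds. The second is a way of storing a computation so that it can be regenerated only from its entire input. This controls instances that already contain arbitrary facts over the auxiliary relations.

We do not study which restricted classes of tgds behave alike on finite and unrestricted models. That is the subject of finite controllability; see [19] for recent work.

### Paper outline

Section 2 fixes the terminology. Section 3 defines the existence classes and proves the upper bounds. Section 4 translates first-order theories into tgds. Section 5 contains the lower bounds and the main theorem. Section 6 characterizes the expressive power, and Section 7 concludes.

## 2 Preliminaries

We refer to [21] for the arithmetical hierarchy, and write $W_e$ for the $e$-th r.e. set. We use two facts from there: $\{e: W_e\text{ is finite}\}$ is $\mathsf{\Sigma^0_2}$-complete, and $\{e: W_e\text{ is decidable}\}$ is $\mathsf{\Sigma^0_3}$-complete. Completeness is under many-one reductions.

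**Instances.** A *schema* is a finite set of relation symbols of positive arity. An *instance* is a finite set of atoms over constants and nulls. It is *ground* if it has no nulls. The set of its elements is $\mathit{dom}(I)$, and $I|_{\mathbf T}$ is its restriction to a subschema $\mathbf T$.

**Matches and homomorphisms.** A *match* of $I$ in an instance or structure $B$ is a function on $\mathit{dom}(I)$ that sends every atom of $I$ to an atom true in $B$. A *homomorphism* is a match that fixes all constants. We write $I\to J$ if there is a homomorphism from $I$ to $J$. Two instances are *equivalent* if $I\to J$ and $J\to I$.

**Dependencies.** Sets of dependencies are finite and mention no constants. The body of a tgd may be empty. A *key* is an attribute that determines all other attributes of its relation, and it is expressed by egds. An *inclusion dependency* $R[\bar A]\subseteq R[\bar B]$ is the tgd saying that the first projection is contained in the second.

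**Solutions.** A *solution* for $I$ under $\Sigma$ is an instance $J\models\Sigma$ with $I\to J$. It is a *universal solution* if it has a homomorphism into every solution. It is a *universal model* if it also has a homomorphism into every infinite set of atoms $J\models\Sigma$ with $I\to J$.

To read our results in the format of [9], take $\Sigma$ as the target dependencies and let the source-to-target tgds copy the input.

**Covers.** Let $B$ be a finite relational structure in which every element occurs in an atom. An instance $J$ *covers $B$ through $q$* if $q$ maps $\mathit{dom}(J)$ onto $B$, and $R(\bar u)\in J$ exactly when $R(q(\bar u))$ holds in $B$. Tgds contain neither equality nor constants, so $J$ and $B$ satisfy the same tgds.

Given a match $h$ of $I$ in $B$, let $\mathit{cov}(B,h)$ be the following cover. Its elements are those of $I$, on which $q=h$, together with a fresh null for each element of $B$. Clearly $I\subseteq\mathit{cov}(B,h)$.

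**Lemma 1.**

1. *Let $U$ be a universal solution for a ground instance $I$ under a set $\Sigma$ of tgds. Every match of $I$ in a finite $B\models\Sigma$ extends to a match of $U$ in $B$. Moreover, all constants of $U$ occur in $I$.*
2. *Let $J$ cover $B$ through $q$. Suppose that the constants of $K$ occur in $J$, and that some match of $K$ in $B$ agrees with $q$ on them. Then $K\to J$.*

*Proof.* For part 1, if $h$ is the match, then $\mathit{cov}(B,h)$ is a solution. Compose $U\to\mathit{cov}(B,h)$ with $q$. The claim about constants follows by taking $B=U$, since the cover has no constants outside $I$. For part 2, fix the constants and send each null to any $q$-preimage of its image in $B$. ∎

## 3 Existence questions

Following [12], let $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ be the class of sets of tgds for which the core chase terminates on all instances. It contains the corresponding classes for the oblivious, semi-oblivious and standard chase. We add two classes above it.

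**Definition 1.** A set $\Sigma$ of tgds is in $\mathsf{US}_\forall$ if every instance over its schema has a universal solution. It is in $\mathsf{US}^{\mathsf{rec}}_\forall$ if, in addition, some algorithm computes a universal solution for every instance.

**Proposition 1.** $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}\subsetneq\mathsf{US}^{\mathsf{rec}}_\forall\subseteq\mathsf{US}_\forall$.

*Proof.* The core chase terminates exactly when a universal model exists, and it then returns one [7]. This gives the inclusions.

For strictness take $\Sigma_0$ from the introduction. Given $I$, add $E(v,z_v)$ and $E(z_v,z_v)$, with a fresh null $z_v$, for every $v\in\mathit{dom}(I)$. Then close transitively. The result is a solution. In any solution the image of $v$ starts an infinite walk, so by finiteness and transitivity it has an edge to an element with a loop. Our solution is therefore universal. On the other hand, all solutions for $\{E(a,b)\}$ have a loop, whereas the infinite model $(\mathbb N,<)$ has none. Thus this instance has no universal model. ∎

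**Proposition 2.** *For tgds and egds, existence of a universal solution for a given instance is in $\mathsf{\Sigma^0_2}$. The class $\mathsf{US}_\forall$ is in $\mathsf{\Pi^0_3}$, and $\mathsf{US}^{\mathsf{rec}}_\forall$ is in $\mathsf{\Sigma^0_3}$.*

*Proof.* Being a solution is decidable, and so is $U\to J$. Hence "$U$ is a universal solution for $I$" is $\mathsf{\Pi^0_1}$. Prefixing $\exists U$ and $\forall I\,\exists U$ gives the first two bounds. That a given program halts on every instance is $\mathsf{\Pi^0_2}$, and that all its outputs are correct is $\mathsf{\Pi^0_1}$. Quantifying over programs gives the third bound. ∎

## 4 From theories to dependencies

In this section we reduce the existence of universal solutions to a question about the size of finitely generated finite structures. Signatures are finite and may contain function symbols, including constant symbols.

### 4.1 Horn theories

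A *Horn theory* $H$ over a signature $\tau$ is a finite set of universally closed implications $\alpha_1\wedge\dots\wedge\alpha_k\rightarrow\alpha$ between atomic formulas. Equalities are allowed, and so is $k=0$. The models of $H$ are closed under substructures and direct products. They include the empty product, which has one element and in which all relations hold.

The schema $\mathbf R_\tau$ consists of the relation symbols of $\tau$, a binary symbol $\mathit{Eq}$, and a $(k+1)$-ary symbol $G_f$ for each $k$-ary function symbol $f$. We view a $\tau$-structure as an $\mathbf R_\tau$-structure by reading $\mathit{Eq}$ as equality and $G_f$ as the graph of $f$.

The set $\Sigma_H$ uses the customary simulation of equality by a congruence (compare [12, Section 4.1]). It contains the following tgds.

1. The tgd $\mathit{Eq}(x,y)\rightarrow\mathit{Eq}(y,x)$ and, for each $R\in\mathbf R_\tau$ and each position of $R$,
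$$R(\dots x\dots)\rightarrow\mathit{Eq}(x,x),\qquad R(\dots x\dots),\mathit{Eq}(x,y)\rightarrow R(\dots y\dots).$$
2. For each function symbol $f$,
$$\mathit{Eq}(x_1,x_1),\dots,\mathit{Eq}(x_k,x_k)\rightarrow\exists y\,G_f(\bar x,y),\qquad G_f(\bar x,y),G_f(\bar x,y')\rightarrow\mathit{Eq}(y,y').$$
3. Each axiom of $H$ in flattened form. Every subterm that is not a variable is replaced by a new variable, which is defined by a $G_f$-atom in the body. Equality becomes $\mathit{Eq}$, and $\mathit{Eq}(x,x)$ is added to the body for every variable $x$.

The first group says that an instance covers its quotient by $\mathit{Eq}$. The second says that the quotient is a $\tau$-structure, and the third that it satisfies $H$. Thus *the instances satisfying $\Sigma_H$ are exactly the covers of the finite models of $H$*.

Let $I$ be an instance over $\mathbf R_\tau$. A *generated $I$-model* is a pair $(A,h)$, where $A$ is a finite model of $H$ and $h$ is a match of $I$ in $A$ whose image generates $A$.

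**Lemma 2.**

1. *If all generated $I$-models have at most $b$ elements, then $I$ has a universal solution under $\Sigma_H$. One can be computed from $H$, $I$ and $b$.*
2. *If $I$ is ground and has a universal solution $U$, then all generated $I$-models have at most $|\mathit{dom}(U)|$ elements.*

*Proof.* For part 1, list the generated $I$-models $(A_1,h_1),\dots,(A_k,h_k)$ up to isomorphism. Let $h=(h_1,\dots,h_k)$, and let $P$ be the substructure of $\prod_iA_i$ generated by the image of $h$. Then $P\models H$, so $U=\mathit{cov}(P,h)$ is a solution.

Let $J$ be any solution, with a homomorphism $g$ from $I$. It covers a finite model $A$ of $H$ through some $q$. The substructure of $A$ generated by the image of $qg$, together with $qg$, is isomorphic to some $(A_i,h_i)$. The $i$-th projection therefore gives a morphism $\pi:P\to A$ with $\pi h=qg$. Composing $\pi$ with the covering map of $U$ gives a match of $U$ in $A$ that agrees with $q$ on constants. By Lemma 1, $U\to J$.

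For part 2, let $(A,h)$ be a generated $I$-model. By Lemma 1, $h$ extends to a match of $U$ in $A$. The image of this match is closed under all functions, because $U$ satisfies the tgds of the second group. Hence the image is all of $A$. ∎

The condition in Lemma 2 has the form of the restricted Burnside problem. It bounds the finite structures on given generators, and it says nothing about the infinite ones.

### 4.2 Universal theories

Let $\varphi$ be a universal first-order sentence whose signature $\tau$ has constant symbols $0$ and $1$, and suppose that $\varphi$ implies $0\neq1$. The sentence may use negation and disjunction freely.

Extend $\tau$ to $\tau^+$ by a 4-ary function symbol $s$ and a function symbol $\chi_R$ for each relation symbol $R$. A model $M$ of $\varphi$ expands to a structure $M^+$ by
$$s(x,y,u,v)=\begin{cases}u&\text{if }x=y,\\ v&\text{otherwise,}\end{cases}\qquad \chi_R(\bar x)=\begin{cases}1&\text{if }R(\bar x),\\0&\text{otherwise.}\end{cases}$$
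The new functions return an argument or a constant. Hence a subset generates the same elements in $M$ and in $M^+$.

The next lemma is McKenzie's discriminator construction [18], in the form that we need. We include a proof.

**Lemma 3.** *From $\varphi$ one can compute a Horn theory $H_\varphi$ whose finite models are, up to isomorphism, the products $M_1^+\times\dots\times M_k^+$, where $k\ge0$ and the $M_i$ are finite models of $\varphi$.*

*Proof.* Translate quantifier-free formulas into terms by
$$t[x=y]=s(x,y,1,0),\qquad t[R(\bar x)]=\chi_R(\bar x),$$
$$t[\neg\theta]=s(t[\theta],1,0,1),\qquad t[\theta\wedge\theta']=s(t[\theta],1,t[\theta'],0),$$
where $x,y,\bar x$ stand for arbitrary terms. Write $u*v$ for $s(x,y,u,v)$. The axioms of $H_\varphi$ are the following.

- (H1) $u*u=u$ and $(u*v)*w=u*w=u*(v*w)$.
- (H2) $f(u_1*v_1,\dots,u_k*v_k)=f(\bar u)*f(\bar v)$, for each function symbol $f$ of $\tau^+$.
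- (H3) $s(x,x,u,v)=u$, $\ s(x,y,x,y)=y$, and $s(0,1,u,v)=v$.
- (H4) $\chi_R(\bar x)=s(\chi_R(\bar x),1,1,0)$, and $R(\bar x)\leftrightarrow\chi_R(\bar x)=1$.
- (H5) $t[\theta]=1$, where $\varphi=\forall\bar x\,\theta$.

In $M^+$ the operation $*$ is a projection for each fixed $x,y$, and the axioms are immediate. They therefore hold in products of such structures.

For the converse we use induction on the size of a finite model $A$ of $H_\varphi$. If $|A|=1$, then $A$ is the empty product by (H4). Let $|A|>1$. Fix $x,y\in A$ and define
$$u\sim_1v\iff u*v=v,\qquad u\sim_2v\iff u*v=u.$$
By (H1), $u\sim_1v$ holds iff $u*w=v*w$ for all $w$. Likewise $u\sim_2v$ holds iff $w*u=w*v$ for all $w$. So both are equivalence relations, and by (H2) they are congruences. Their intersection is equality, and $u\sim_1u*v\sim_2v$ for all $u,v$. Hence $A\cong A/{\sim_1}\times A/{\sim_2}$ as an algebra. Define $R$ in each factor by $\chi_R=1$. The factors are then models of $H_\varphi$, and the isomorphism respects the relations.

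If both factors have more than one element for some $x,y$, the induction hypothesis applies to them. Otherwise, for all $x,y$ one of $\sim_1,\sim_2$ is the total relation, which means that $*$ is a projection. By (H3) it is the first projection when $x=y$. When $x\neq y$ it is the second, since $x*y=y$. The last identity of (H3) now gives $0\ne1$. By (H4), $\chi_R$ is the characteristic function of $R$, and by (H5), $A\models\varphi$. Thus $A$ has the form $M^+$. ∎

We write $\Sigma_\varphi$ for $\Sigma_{H_\varphi}$.

**Lemma 4.** *Suppose that every finite model of $\varphi$ generated by at most $n$ elements has at most $b$ elements. Then every instance $I$ with $|\mathit{dom}(I)|\le n$ has a universal solution under $\Sigma_\varphi$, computable from $\varphi$, $I$ and $b$.*

*Proof.* Let $(A,h)$ be a generated $I$-model, where $A=M_1^+\times\dots\times M_k^+$ has projections $\pi_i$. Each $M_i$ is generated by the image of $\pi_ih$, so $|M_i|\le b$.

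Suppose that $\iota$ were an isomorphism from $(M_i,\pi_ih)$ to $(M_j,\pi_jh)$, with $i\neq j$. Then $\pi_j$ and $\iota\pi_i$ would agree on generators, and hence on $A$. This is impossible, since $|M_j|\geq2$ and the $j$-th coordinate can be changed on its own. So $k$ is at most the number of isomorphism types of such pairs, which can be computed. As $|A|\le b^k$, Lemma 2 applies. ∎

## 5 Undecidability of existence

We begin with the earlier results.

**Theorem 1.**

1. *For tgds, termination of the core chase on a given instance is $\mathsf{\Sigma^0_1}$-complete* [7].
2. *The class $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ is $\mathsf{\Pi^0_2}$-complete* [13].
3. *Existence of a universal solution for a given instance is undecidable* [15, 7].

The preprint [12] gives the level in part 2 as coRE. We quote the later journal version; see also [4].

The reduction for part 2 lays out the derivations of a word rewriting system as grids. For a given instance we also use words and grids, but we study the finite quotients of a single infinite grid. The idea that an endless computation must collapse in every finite quotient goes back to Gurevich [14].

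**Word equations.** An *act* over an alphabet $\Delta$ is a set with a function $x\mapsto xg$ for each letter $g\in\Delta$. Words act from left to right. An act *satisfies* an equation $v=v'$ between words if $xv=xv'$ for all $x$. A finite set $\Theta$ of such equations is thus a Horn theory with unary function symbols.

**The reduction.** Fix a deterministic Turing machine with a one-way infinite tape and a set of *special* states. Its inputs $w$ have length at least two, and it never halts. It enumerates the r.e. set with index $w$. It is in a special state at times $0$ and $2$, once more for each new element that it finds, and at no other time. The set of inputs with finitely many special times is then $\mathsf{\Sigma^0_2}$-complete.

Let $n_t=|w|+t+1$. The configuration at time $t$ is written on the *cells* $(t,0),\dots,(t,n_t)$, which form *row* $t$. Each cell has a colour $c(t,i)$ from a finite set $\Gamma$. The two end cells have colours $\triangleright$ and $\triangleleft$. The colour of an inner cell gives its tape symbol, and also the state if the head is there.

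At time $t$ the head is at a position at most $t+1$. So there is a function $\delta$, independent of $w$, with
$$c(t+1,i)=\delta\big(c(t,i-1),c(t,i),c(t,i+1)\big)\qquad(0<i<n_t),$$
and $c(t+1,n_t)$ is the blank $\square$. A colour is *marked* if it carries a state that is not special.

Let $\Delta=\Gamma\cup\{\mathsf l,\mathsf r,\mathsf u,\mathsf d,\mathsf z\}$. The act $D_w$ consists of all cells and a point $\bot$.

- The letters $\mathsf l$, $\mathsf r$ and $\mathsf u$ send $(t,i)$ to $(t,i-1)$, $(t,i+1)$ and $(t+1,i)$, when these are cells.
- The letter $\mathsf d$ sends a cell $(t,i)$ of marked colour to $(t-1,i)$.
- A colour fixes the cells of that colour.
- All other values are $\bot$. In particular, $\mathsf z$ sends everything to $\bot$.

Write $[\gamma_1\gamma_2\gamma_3]$ for the word $\mathsf l\gamma_1\mathsf{rr}\gamma_3\mathsf l\gamma_2$. It fixes the inner cells whose neighbourhood has these three colours, and it sends all other points to $\bot$. The set $\Theta$ consists of the following equations.

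- (E1) $\mathsf zg=\mathsf z$ and $g\mathsf z=\mathsf z$, for $g\in\Delta$.
- (E2) $\gamma\gamma'=\mathsf z$ for distinct colours, $\ \triangleright\mathsf l=\mathsf z$, $\ \triangleleft\mathsf r=\mathsf z$, and $\gamma\mathsf d=\mathsf z$ for unmarked $\gamma$.
- (E3) $\gamma\mathsf{rl}=\gamma$ and $\gamma\mathsf{ru}=\gamma\mathsf{ur}$, for $\gamma\neq\triangleleft$.
- (E4) $\triangleright\mathsf u\triangleright=\triangleright\mathsf u$, $\ \triangleleft\mathsf u\square=\triangleleft\mathsf u$, and $\triangleleft\mathsf{ur}\triangleleft=\triangleleft\mathsf{ur}$.
- (E5) $[\gamma_1\gamma_2\gamma_3]\mathsf u\gamma=[\gamma_1\gamma_2\gamma_3]\mathsf u$, where $\gamma=\delta(\gamma_1,\gamma_2,\gamma_3)$. If this $\gamma$ is marked, also $[\gamma_1\gamma_2\gamma_3]\mathsf{ud}=[\gamma_1\gamma_2\gamma_3]$.

The set $\Theta$ does not depend on $w$. By inspection, $D_w$ satisfies $\Theta$ and is generated by $(0,0)$.

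**Lemma 5.** *Let $A$ be an act satisfying $\Theta$, with points $x_0,\dots,x_{n_0}$ such that*
$$x_i\mathsf r=x_{i+1}\quad(i<n_0),\qquad x_i\,c(0,i)=x_i\quad(i\le n_0).\tag{1}$$
*Then there is a morphism $p:D_w\to A$ with $p(0,i)=x_i$.*

*Proof.* Put $p(t,i)=x_0\mathsf u^t\mathsf r^i$ and $p(\bot)=x_0\mathsf z$. We show by induction on $t$ that $c(t,i)$ fixes $p(t,i)$ for all $i$. For $t=0$ this is (1).

Assume it for row $t$. For $i<n_t$, (E3) gives $p(t,i+1)\mathsf l=p(t,i)$ and $p(t,i+1)\mathsf u=p(t,i)\mathsf{ur}$. By induction on $i$, it follows that $p(t,i)\mathsf u=p(t+1,i)$ for $i\le n_t$. Moreover, the image of each inner cell is fixed by the word $[\gamma_1\gamma_2\gamma_3]$ of its neighbourhood. Now (E4) and (E5) give the claim for row $t+1$. They also give $p(t+1,i)\mathsf d=p(t,i)$ when $c(t+1,i)$ is marked.

We have checked every move from a cell to a cell. The moves that end in $\bot$ are preserved by (E1) and (E2). ∎

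If $t$ is a special time, row $t$ has no marked cell. The set consisting of $\bot$ and the rows $t,t+1,\dots$ is then closed under all letters. Collapsing it to a point gives a finite quotient $D_{w,t}$ with more than $t$ elements.

**Lemma 6.** *The finite quotients of $D_w$ have bounded size if and only if there are finitely many special times.*

*Proof.* The quotients $D_{w,t}$ prove one direction. For the other, let $t_0$ be the last special time. Every later row has a marked cell, so all cells in rows $t\ge t_0$ are reachable from each other.

A finite quotient identifies $(t,0)$ with $(t',0)$ for some $t_0\le t<t'$. Applying $\mathsf r^{n_t+1}$ shows that it identifies $\bot$ with the cell $(t',n_t+1)$. It therefore identifies all rows from $t_0$ on with $\bot$. Only finitely many cells lie below row $t_0$. ∎

**Theorem 2.** *There is a fixed set of tgds for which it is $\mathsf{\Sigma^0_2}$-complete whether a given ground instance has a universal solution. The same holds for a fixed set consisting of one key and of inclusion dependencies of width at most two, all over a single relation.*

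*Proof.* The upper bound is Proposition 2. For tgds take $\Sigma_\Theta$, and let the instance state the equations (1) as $G_g$-atoms over constants $x_i$. By Lemma 5 its generated models are the finite quotients of $D_w$. Lemmas 2 and 6 complete the reduction.

For the second claim, let $V$ contain all letters and all prefixes of the words in $\Theta$, including the empty word $\epsilon$. The relation $R$ has an attribute $A_v$ for each $v\in V$, and its key is $A_\epsilon$. The inclusion dependencies are
$$\begin{aligned}R[A_g]&\subseteq R[A_\epsilon]&&\text{for } g\in\Delta,\\ R[A_v,A_{vg}]&\subseteq R[A_\epsilon,A_g]&&\text{for } g\in\Delta,\ vg\in V,\\ R[A_\epsilon,A_v]&\subseteq R[A_\epsilon,A_{v'}]&&\text{for } v=v'\text{ in }\Theta.\end{aligned}$$
The key and the first line define an act on the key values. The second line says that the $A_v$-entry of the tuple with key $x$ is $xv$. Given the key, the third line says that $\Theta$ holds. So the instances satisfying these dependencies are exactly the *tables* $\{R((xv)_{v\in V}):x\in A\}$ of finite acts $A$ that satisfy $\Theta$. Matches between tables are the same as morphisms of acts.

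Let $I_w$ consist of the tuples of the table of $D_w$ whose key is in row $0$, with all entries regarded as constants. No word of $V$ has two occurrences of $\mathsf u$, so each entry is $\bot$ or lies in row $0$ or $1$. By Lemma 5, every solution for $I_w$ receives a morphism from $D_w$, and this morphism fixes the constants of $I_w$.

Suppose that there are infinitely many special times. For each special $t\ge2$, the table of $D_{w,t}$ is a solution generated by the constant $(0,0)$. A universal solution would map onto all of these, which is impossible.

Suppose that there are finitely many. By Lemma 6, and since $D_w$ is generated by one point, $D_w$ has finitely many congruences of finite index. Their intersection $\sim$ has finite index. It separates the constants of $I_w$, because $D_{w,2}$ does. In the table of $D_w/{\sim}$, name the classes of these constants by the constants and all other classes by nulls. This table is a solution. Every morphism from $D_w$ to a finite act factors through $\sim$, so the solution is universal. ∎

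**The uniform case.** We now need universal solutions for all instances, including those that contain arbitrary auxiliary facts. This creates a difficulty. Suppose that finite models store computations, and that a function leads from each step to the next. A single element, placed at the start of longer and longer computations, then generates arbitrarily large finite models. By Lemma 2 this rules out a universal solution.

We therefore let a computation advance only by consuming the elements of its input, one after another and over and over. If one of them is missing, the computation soon stops. If all are present, the length of the input is bounded by the number of generators.

Let $\mathbf S$ and $\mathbf T$ be disjoint schemas, where $\mathbf T$ may be empty. An *input* is a pair $(m,K)$, where $K$ is a set of $\mathbf S$-atoms over $\{1,\dots,m\}$. The *input of* elements $a_1<\dots<a_m$ of an ordered instance or structure records the $\mathbf S$-atoms among them, with $a_i$ renamed to $i$.

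**Definition 2.** A *certificate* for the input $(m,K)$ is a tuple $(m,K,N,J)$, where $N>m$ and $J$ is a set of $\mathbf T$-atoms over $\{0,\dots,N\}$. We call $N$ its *size* and $J$ its *output*. A *certificate system* $\mathcal C$ is a set of certificates, decidable in time polynomial in $N$, that contains at least one certificate for each input. We let $b_{\mathcal C}(n)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of the certificates in $\mathcal C$ with $m\le n$.

We encode a certificate as a structure on $\{0,\dots,N\}$. It has the standard relations $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$, the unary relation $\mathit{In}=\{1,\dots,m\}$, and a relation $R'$ for each $R\in\mathbf S\cup\mathbf T$. The relations $R'$ hold $K$ and $J$.

We use Fagin's theorem [8] in the form given by Grädel [11]. On finite structures with standard successor and end points, every polynomial-time property is definable by an existential second-order sentence with a universal first-order part. The sentence can be computed from a clocked machine for the property. We thus obtain a universal relational sentence $\psi$, with additional relation symbols, such that a finite structure with standard $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$ expands to a model of $\psi$ exactly when it encodes a member of $\mathcal C$.

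We next define a universal sentence $\varphi_{\mathcal C}$. Its signature contains $\mathbf S$, $\mathbf T$, the symbols of $\psi$, and the following:

- unary relations $\mathit{Item}$ and $\mathit{List}$;
- binary relations $<$, $\mathit{Pre}$, $\mathit{Own}$, $\mathit{Pos}$ and $\mathit{Lab}$;
- constants $0$ and $1$, and functions $\mathit{add}$, $\mathit{start}$ and $\mathit{next}$.

Items are the input elements, and lists stand for increasing sequences of items. The constant $1$ is the empty list, and $0$ means "undefined". Each list $\ell$ has a *block* $B_\ell=\{x:\mathit{Own}(\ell,x)\}$, which is meant to hold a certificate. Along a block, the position $\mathit{Pos}$ cycles through the prefixes of $\ell$.

The sentence $\varphi_{\mathcal C}$ is the conjunction of the following statements, each of which is universal.

- **(F1)** The relation $<$ is a strict linear order. Nothing is both an item and a list, $0$ is neither, and $1$ is a list. The relations of $\mathbf S$ hold only among items. If $\mathit{Own}(\ell,x)$, then $\ell$ is a list, and $x$ is not $0$, an item or a list. Each $x$ has at most one $\ell$ with $\mathit{Own}(\ell,x)$ and at most one $k$ with $\mathit{Pos}(x,k)$.

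- **(F2)** $\mathit{add}(1,a)\ne0$ for every item $a$. If $k'=\mathit{add}(k,a)\ne0$, then $a$ is an item and $k,k'$ are lists. In that case, for every item $a'$, we have $\mathit{add}(k',a')\neq0$ iff $a<a'$.

- **(F3)** $\mathit{Pre}(\ell,\ell)$ for every list $\ell$. If $\mathit{add}(k,a)\ne0$ and $\mathit{Pre}(\mathit{add}(k,a),\ell)$, then $\mathit{Pre}(k,\ell)$.

- **(F4)** If $\ell$ is not a list, then $\mathit{start}(\ell)=0$. Otherwise $x=\mathit{start}(\ell)$ satisfies $\mathit{Own}(\ell,x)$, $\mathit{First}(x)$, $\mathit{Pos}(x,1)$ and $\neg\mathit{In}(x)$.

- **(F5)** Call $(\ell,x,k,a,k')$ *enabled* if $\mathit{Own}(\ell,x)$, $\neg\mathit{Last}(x)$, $\mathit{Pos}(x,k)$, and one of the following holds:
  - $k=\ell$ and $k'=1$ (a *reset*);
  - $k\neq\ell$, $k'=\mathit{add}(k,a)\ne0$ and $\mathit{Pre}(k',\ell)$ (an *advance*).

  Let $y=\mathit{next}(\ell,x,k,a,k')$. If the tuple is not enabled, then $y=0$. If it is enabled, then $\mathit{Own}(\ell,y)$, $\mathit{Succ}(x,y)$, $\mathit{Pos}(y,k')$, and
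$$\mathit{In}(y)\leftrightarrow\big(k\ne\ell\wedge(\mathit{First}(x)\vee\mathit{In}(x))\big),\qquad\mathit{In}(y)\rightarrow\mathit{Lab}(y,a).$$

- **(F6)** Let $x,y,z$ lie in one block. Then $\mathit{First}(x)$ excludes $z<x$, and $\mathit{Last}(x)$ excludes $x<z$. Also, $\mathit{Succ}(x,y)$ implies $x<y$ and excludes $x<z<y$.

- **(F7)** Every block satisfies $\psi$.

- **(F8)** Say that $x$ *represents* $v$ if either $\mathit{In}(x)$ and $\mathit{Lab}(x,v)$, or $\neg\mathit{In}(x)$ and $v=x$. Let $x_1,\dots,x_r$ lie in one block and represent $v_1,\dots,v_r$. Then $R'(\bar x)\leftrightarrow R(\bar v)$ for $R\in\mathbf S$, and $R'(\bar x)\rightarrow R(\bar v)$ for $R\in\mathbf T$.

We put $\Sigma_{\mathcal C}=\Sigma_{\varphi_{\mathcal C}}$.

In a model of $\varphi_{\mathcal C}$, items $a_1<\dots<a_m$ determine lists $k_0=1$ and $k_i=\mathit{add}(k_{i-1},a_i)$, by (F2). We call $k_m$ *the list of* $a_1,\dots,a_m$. Lists of this form are *proper*. A model may also contain lists that are not proper.

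**Lemma 7.** *Let $M$ be a finite model of $\varphi_{\mathcal C}$, and let $\ell$ be the list of items $a_1<\dots<a_m$. Then $B_\ell$ encodes a certificate in $\mathcal C$ for the input of $a_1,\dots,a_m$. The output of this certificate has a match in $M$ that sends $i$ to $a_i$ for $1\le i\le m$.*

*Proof.* By (F3), $\mathit{Pre}(k_i,\ell)$ holds for all $i$. For $i<m$ we have $k_i\ne\ell$, since $\mathit{add}(k_i,a_{i+1})\ne0$ and $\mathit{add}(\ell,a_{i+1})=0$. So at an element of $B_\ell$ that has position $k_i$ and does not satisfy $\mathit{Last}$, an advance by $a_{i+1}$ is enabled if $i<m$, and a reset is enabled if $i=m$.

Starting from $x_0=\mathit{start}(\ell)$, we obtain elements $x_0<x_1<\cdots$ of $B_\ell$, where $x_j$ has position $k_{j\bmod(m+1)}$. Since $M$ is finite, the sequence reaches some $x_N$ with $\mathit{Last}(x_N)$. By (F6), $B_\ell=\{x_0,\dots,x_N\}$, and $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$ are standard on this set. By (F7) the block encodes a certificate $(m',K,N,J)\in\mathcal C$.

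By (F4) and (F5), $\mathit{In}$ holds exactly at $x_1,\dots,x_{\min(m,N)}$. Thus $m'=\min(m,N)$, and $N>m'$ forces $m'=m$. By (F5), $x_i$ represents $a_i$ for $1\le i\le m$. Every other $x_j$ represents itself. Both claims now follow from (F8). ∎

**Lemma 8.** *Let $I$ be a ground $\mathbf S$-instance with an ordered domain. For each $X\subseteq\mathit{dom}(I)$ choose a certificate $C_X\in\mathcal C$ for the input of $X$. Then $\varphi_{\mathcal C}$ has a finite model $M$ with the following properties.*

1. *$M$ is generated by $\mathit{dom}(I)$, and its $\mathbf S$-atoms are those of $I$.*
2. *$|M|$ exceeds the size of every $C_X$.*
3. *The $\mathbf T$-atoms of $M$ are the union of copies of the outputs of the $C_X$. In the copy for $X$, each $i$ with $1\le i\le|X|$ becomes the $i$-th element of $X$. All other elements of the copy are private to it.*

*Proof.* Let $N_X$ be the size of $C_X$. The universe consists of $0$, the items $\mathit{dom}(I)$, a list $\ell_X$ for each $X$, and the blocks $B_{\ell_X}=\{(X,j):0\le j\le N_X\}$. We take $\ell_\emptyset=1$. Let $<$ be any linear order that extends the orders of $\mathit{dom}(I)$ and of the blocks.

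Put $\mathit{add}(\ell_X,a)=\ell_{X\cup\{a\}}$ when the item $a$ is above all of $X$. Let $\mathit{Pre}(\ell_Y,\ell_X)$ say that $Y$ is an initial segment of $X$. Put $\mathit{start}(\ell_X)=(X,0)$. The position of $(X,j)$ is the list of the first $j\bmod(|X|+1)$ elements of $X$. For $1\le j\le|X|$, let $\mathit{Lab}$ relate $(X,j)$ to the $j$-th element of $X$.

On $B_{\ell_X}$, interpret the symbols of $\psi$ by an expansion of $C_X$ that satisfies $\psi$. On enabled tuples, let $\mathit{next}$ lead from $(X,j)$ to $(X,j+1)$. All remaining function values are $0$. Interpret $\mathbf S$ and $\mathbf T$ as in the statement.

To check (F5), note that an enabled advance must add the next element of $X$, because $k'$ is an initial segment of $X$. So after an advance or a reset, $k'$ is the position of $(X,j+1)$. Both sides of the equivalence for $\mathit{In}$ say that $j<|X|$. The other axioms hold by construction. Finally, $\mathit{add}$ generates all lists from the items, and $\mathit{start}$ and $\mathit{next}$ then generate all blocks. ∎

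The next lemma is the one that handles arbitrary instances.

**Lemma 9.** *Let $b_{\mathcal C}(n)\le b<\infty$ and $L=(n+1)2^n$. Every finite model of $\varphi_{\mathcal C}$ generated by at most $n$ elements has at most $1+(n+L)(b+2n+3)$ elements.*

*Proof.* No function returns an item, so there are at most $n$ items. Only $\mathit{add}$ returns lists. By (F2), every list is obtained from $1$ or from a generator by adding an increasing sequence of items. Hence there are at most $L$ lists.

A *walk* is a sequence $x_0,x_1,\dots$ in which each $x_{j+1}$ is the value of $\mathit{next}$ on an enabled tuple with second component $x_j$. Owners are unique, so a walk stays in one block $B_\ell$. By (F6), $x_{j+1}$ is the least element of $B_\ell$ above $x_j$. Thus each element begins just one maximal walk. Every element other than $0$, the lists and the generators lies on a walk that begins at a generator or at some $\mathit{start}(\ell)$. There are at most $n+L$ such maximal walks.

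If $\ell$ is proper, it is the list of at most $n$ items. Lemma 7 then gives $|B_\ell|\le b+1$.

Suppose that $\ell$ is not proper. Positions are unique, so each step of a walk starts from the position that the previous step produced. By (F2), consecutive advances use strictly increasing items. Hence at most $n$ advances occur in a row. After a reset the position is $1$, and advances keep it proper. It can never again equal $\ell$, so there is no second reset. The walk therefore has at most $2n+1$ steps.

In both cases a walk has at most $b+2n+2$ elements. Adding $0$, the generators and the lists gives the bound. ∎

**Theorem 3.** *Let $\mathcal C$ be a certificate system. The set $\Sigma_{\mathcal C}$ of tgds can be computed from a clocked machine for $\mathcal C$, and it has the following properties.*

1. *If $b_{\mathcal C}(n)$ is finite, then every instance over the full schema with at most $n$ elements has a universal solution. One can be computed from the instance and any upper bound on $b_{\mathcal C}(n)$.*
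2. *If $U$ is a universal solution for a ground $\mathbf S$-instance $I$, then $|\mathit{dom}(U)|$ exceeds the size of every certificate in $\mathcal C$ for the input of $\mathit{dom}(I)$, in any order.*

*Proof.* Part 1 follows from Lemmas 9 and 4. For part 2, use the given certificate as $C_{\mathit{dom}(I)}$ in Lemma 8. Then $M^+$, with the inclusion of $\mathit{dom}(I)$, is a generated $I$-model, and Lemma 2 applies. ∎

For the rest of this section let $\mathbf S=\{P\}$, with $P$ unary, and let $\mathbf T=\emptyset$. A *source instance of size $m$* consists of $m$ ground $P$-atoms.

Let $E$ be a machine that prints pairs of numbers without repetition. Let $\mathcal C_E$ contain $(m,K,m+1+t,\emptyset)$ whenever $(m,K)$ is an input and either $t=0$ or $E$ prints a pair with first component $m$ at step $t$. Membership is tested by running $E$ for $t$ steps, so $\mathcal C_E$ is a certificate system. We write $\Sigma_E$ for $\Sigma_{\mathcal C_E}$.

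We can now prove the main theorem.

**Theorem 4.** *There is a finite set $\Sigma^*$ of tgds with the following properties.*

1. *Every instance over its schema has a universal solution.*
2. *Let $f$ be a partial computable function. For all but finitely many $m$ in the domain of $f$, every universal solution for a source instance of size $m$ has more than $f(m)$ elements.*
3. *If an algorithm, on each source instance, either diverges or returns a universal solution, then it diverges on all sufficiently large source instances.*

*In particular, $\mathsf{US}^{\mathsf{rec}}_\forall\subsetneq\mathsf{US}_\forall$.*

*Proof.* Let $f_0,f_1,\dots$ enumerate the partial computable functions. The machine $E$ dovetails the computations of $f_j(m)$ for all $j\le m$. When one of them converges, $E$ waits $f_j(m)$ further steps and prints $(m,j)$. Let $\Sigma^*=\Sigma_E$.

For each $m$ at most $m+1$ pairs are printed. Hence every $b_{\mathcal C_E}(n)$ is finite, and Theorem 3 gives part 1.

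Let $f=f_j$, and let $m\ge j$ be in the domain of $f$. Every input $(m,K)$ then has a certificate of size greater than $f(m)$. Theorem 3 gives part 2.

For part 3, define $f(m)$ by dovetailing the algorithm over all source instances of size $m$ and counting the elements of the first result. Whenever $f(m)$ is defined, some source instance of size $m$ has a universal solution with exactly $f(m)$ elements. By part 2 the domain of $f$ is finite. ∎

Sets of dependencies with the same finite models have the same universal solutions. So no addition of finitely valid dependencies can repair $\Sigma^*$ in the way that $\Sigma_0$ was repaired.

**Theorem 5.** *The class $\mathsf{US}_\forall$ is $\mathsf{\Pi^0_3}$-complete. The class $\mathsf{US}^{\mathsf{rec}}_\forall$ is $\mathsf{\Sigma^0_3}$-complete, and it remains hard on inputs that are promised to be in $\mathsf{US}_\forall$.*

*Proof.* The upper bounds are in Proposition 2.

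Since finiteness is $\mathsf{\Sigma^0_2}$-complete, every $\mathsf{\Pi^0_3}$ set has the form
$$\{e:\ W_{g(e,m)}\text{ is finite for all }m\}$$
with $g$ computable. Given $e$, let $E$ print the pairs $(m,j)$ with $j\in W_{g(e,m)}$. If all these sets are finite, then $\Sigma_E\in\mathsf{US}_\forall$ by part 1 of Theorem 3. If $W_{g(e,m)}$ is infinite, the inputs $(m,K)$ have arbitrarily large certificates. By part 2, a source instance of size $m$ then has no universal solution.

For the second claim, let $E$ print the pairs $(m,0)$ with $m\in W_e$. Then $\Sigma_E\in\mathsf{US}_\forall$ for every $e$. If $W_e$ is decidable, we compute $b_{\mathcal C_E}(n)$ by running $E$ until all members $m\le n$ of $W_e$ have appeared. Part 1 of Theorem 3 then gives $\Sigma_E\in\mathsf{US}^{\mathsf{rec}}_\forall$.

Conversely, suppose that universal solutions can be computed. By part 2, the size of one for a source instance of size $m$ bounds the step at which $(m,0)$ can be printed. This decides $W_e$. Hence $\Sigma_E\in\mathsf{US}^{\mathsf{rec}}_\forall$ if and only if $W_e$ is decidable. ∎

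## 6 Expressive power

So far the outputs of the certificates have been empty. We now use them to describe all the data exchange that the sets in $\mathsf{US}_\forall$ can specify.

A *transformation* $F$ assigns to each ground $\mathbf S$-instance $I$ a $\mathbf T$-instance $F(I)$ whose constants occur in $I$. We do not assume that $F$ is computable. The *solutions* of $F$ for $I$ are the $\mathbf T$-instances $J$ with $F(I)\to J$.

**Definition 3.** Let $F$ be a transformation.

1. $F$ is *homomorphism-preserving* if, for every match $h$ of $I$ in $I'$, there is a match of $F(I)$ in $F(I')$ that agrees with $h$ on constants.
2. $F$ *has r.e. solutions* if $\{(I,J):F(I)\to J\}$ is r.e.
3. A set $\Sigma$ of tgds over a schema containing $\mathbf S\cup\mathbf T$ *defines* $F$ if every ground $\mathbf S$-instance $I$ has a universal solution $U$ such that $U|_{\mathbf T}$ is equivalent to $F(I)$.

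The first condition corresponds to the property that ten Cate and Kolaitis [5] call reflecting source homomorphisms.

**Theorem 6.** *A transformation is defined by some $\Sigma\in\mathsf{US}_\forall$, with auxiliary relations allowed, if and only if it is homomorphism-preserving and has r.e. solutions.*

*Proof.* Suppose that $\Sigma$ defines $F$. Let $U$ and $U'$ be universal solutions for $I$ and $I'$. A match $h$ of $I$ in $I'$ is also a match in $U'$, so by Lemma 1 it extends to a match of $U$ in $U'$. Composing it with $F(I)\to U|_{\mathbf T}$ and $U'|_{\mathbf T}\to F(I')$ shows that $F$ is homomorphism-preserving. Moreover, $F(I)\to J$ holds iff $K|_{\mathbf T}\to J$ for some solution $K$ for $I$ under $\Sigma$. This condition is r.e.

For the converse, let $F$ have both properties. For an input $(m,K)$, let $I_K$ be the ground instance obtained by reading each $i$ as a constant $c_i$. Enumerate as $J_1,J_2,\dots$ the solutions of $F$ for $I_K$ whose constants are among $c_1,\dots,c_m$. Print $J_t$ if there is no $t'<t$ with $J_{t'}\to J_t$.

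The instance $F(I_K)$ occurs in the enumeration. Let $J_t$ be the first instance that is equivalent to it. Then $J_t$ is printed, since an earlier $J_{t'}$ with $J_{t'}\to J_t$ would also be equivalent to $F(I_K)$. Nothing is printed afterwards, since $J_t$ maps into all later instances. So finitely many instances are printed, and the last one is equivalent to $F(I_K)$. The procedure cannot in general recognize that it has printed the last one.

For an instance printed at machine step $p$, put $(m,K,m+1+p,J)$ into $\mathcal C$. Here $J$ is that instance with each $c_i$ renamed to $i$, and with its at most $p$ nulls renamed to $m+1,m+2,\dots$ in order of appearance. This is a certificate system with finitely many certificates for each input. By Theorem 3, $\Sigma_{\mathcal C}\in\mathsf{US}_\forall$. Let $U$ be a universal solution for a ground $\mathbf S$-instance $I$.

We first show that $F(I)\to U|_{\mathbf T}$. By Lemma 3, $U$ covers a product $M_1^+\times\dots\times M_k^+$ through some $q$. Fix a factor $M_i$. The restriction $h_i$ of $\pi_iq$ to $\mathit{dom}(I)$ is a match of $I$ in $M_i$, and by (F1) its values are items. Let $(m,K)$ be the input of all items of $M_i$. After renaming, $h_i$ is a match of $I$ in $I_K$. It therefore yields a match of $F(I)$ in $F(I_K)$.

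The instance $F(I_K)$ maps into the output of every certificate in $\mathcal C$ for $(m,K)$. By Lemma 7, one of these outputs has a match in $M_i$ that undoes the renaming. The composition is a match of $F(I)$ in $M_i$ that agrees with $h_i$ on constants. Taken together for all $i$, these matches form a match in the product that agrees with $q$ on constants. Lemma 1 gives $F(I)\to U|_{\mathbf T}$.

It remains to show that $U|_{\mathbf T}\to F(I)$. Order $\mathit{dom}(I)$. For each $X\subseteq\mathit{dom}(I)$, with input $(m,K)$, let $C_X$ be the last certificate for that input. Let $M$ be the model given by Lemma 8.

Sending $c_i$ to the $i$-th element of $X$ is a match of $I_K$ in $I$, so it yields a match of $F(I_K)$ in $F(I)$. Up to renaming, the output of $C_X$ is equivalent to $F(I_K)$. Hence its copy in $M$ has a homomorphism into $F(I)$. Different copies share only elements of $\mathit{dom}(I)$, and these are fixed. So the whole $\mathbf T$-part of $M$ maps into $F(I)$. By Lemma 1, $U$ has a match in $M^+$ that fixes $\mathit{dom}(I)$, and $U$ has no other constants. Composing the two maps finishes the proof. ∎

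For Boolean queries we obtain the counterpart, over finite solutions, of the theorems of [20] and [3]. A set $Q$ of ground $\mathbf S$-instances is *homomorphism-closed* if $I'\in Q$ whenever some $I\in Q$ has a match in $I'$. Let $\mathit{Goal}$ be a unary symbol outside $\mathbf S$.

**Corollary 1.** *The following are equivalent for a set $Q$ of ground $\mathbf S$-instances.*

1. *$Q$ is homomorphism-closed and its complement is r.e.*
2. *There is a $\Sigma\in\mathsf{US}_\forall$ such that $I\in Q$ exactly when $\exists x\,\mathit{Goal}(x)$ holds in every solution for $I$.*

*Proof.* Assume 1. Let $F(I)=\{\mathit{Goal}(z)\}$, with $z$ a null, if $I\in Q$, and let $F(I)=\emptyset$ otherwise. Then $F$ is homomorphism-preserving. Also, $F(I)\to J$ iff $J\neq\emptyset$ or $I\notin Q$, which is r.e. Theorem 6 supplies $\Sigma$.

Assume 2, and let $F(I)$ be the $\mathit{Goal}$-part of a universal solution for $I$. Then $I\notin Q$ iff $F(I)\to\emptyset$. Both properties in 1 now follow from Theorem 6. ∎

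## 7 Conclusions

The taxonomy of termination classes continues above the core chase:
$$\mathsf{CT}^{\mathsf{core}}_{\forall\forall}\ \subsetneq\ \mathsf{US}^{\mathsf{rec}}_\forall\ \subsetneq\ \mathsf{US}_\forall .$$
The three classes are complete for $\mathsf{\Pi^0_2}$, $\mathsf{\Sigma^0_3}$ and $\mathsf{\Pi^0_3}$, respectively. A set of tgds in the first gap can be handled by a better algorithm than the core chase. A set in the second gap cannot be handled by any algorithm, although all its universal solutions exist. With auxiliary relations, the largest class defines exactly the homomorphism-preserving transformations with r.e. solutions.

Our results for all instances use tgds with joins in their bodies. For keys and inclusion dependencies we have determined the complexity only on a given instance, and we leave the uniform problem open. It would also be useful to have syntactic conditions that guarantee computable universal solutions in cases where the core chase diverges.
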